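# Phantom Components in KSD-Bayes: A Sharp Threshold for Posterior Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** KSD-Bayes replaces the likelihood by a kernel Stein discrepancy, a loss that barely registers mass placed far from the data. We show that a large sample need not overcome this insensitivity, even when the model is correctly specified and the truth, prior and kernel are fixed. A mixture of $k$ unit-covariance Gaussians on $\mathbb R^d$, with Dirichlet$(\alpha)$ weights and $\mathcal N(0,\tau^2I_d)$ means, is fitted to data from $k_0<k$ components. For the default kernel, the generalised posterior is consistent if $\tau^2\min(\alpha,d/2)<4$ and inconsistent if $\tau^2\min(\alpha,d/2)>4$. In the second case every surplus component moves to distance $2\sqrt{\log n}+O(1)$ with non-vanishing weight, and the total variation error of a posterior draw has an explicit Beta limit. Tempering and polynomial robustness weights leave the threshold unchanged, while Gaussian weights move it by an explicit amount. A prior on the number of components restores consistency.

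## 1 Introduction

A loss that never evaluates a normalising constant cannot easily tell how much mass a model places where there are no data. Matsubara, Knoblauch, Briol and Oates (2022) identified this weakness when they introduced KSD-Bayes, and illustrated it with a Gaussian mixture. They then established consistency and a Bernstein–von Mises theorem, and took these as evidence that the weakness is confined to finite samples.

This paper asks whether that is so. The theorems just mentioned assume a well-separated minimiser of the loss. Without that assumption, a model with a spare component can move it further from the data as the sample grows. Only the prior resists this movement, and the prior also penalises every correct way of disposing of the spare component. Consistency depends on which penalty is smaller.

We settle this competition for overfitted Gaussian location mixtures, in every dimension and for any number of components. We show that (1) KSD-Bayes is consistent, at nearly the parametric rate, below an explicit prior variance; (2) above that variance it is inconsistent, and the weights of the escaping *phantom* components have an explicit Dirichlet limit; (3) a prior on the number of components removes the problem. For example, fit two components to standard normal data with $\alpha=1$ and $\tau=10$. The total variation error of the posterior predictive then converges to $0.49$. Under standard Bayesian updating it converges to zero.

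Section 2 reviews KSD-Bayes and earlier work, and Section 3 fixes the setting. The main results are in Section 4, and their consequences for the choice of kernel and prior are in Section 5. All proofs are in the Supplementary Material.

## 2 Background

### 2.1 Notation

The Euclidean norm is $|\cdot|$, the density of $\mathcal N(\mu,I_d)$ is $\varphi_\mu$, and $d_{\rm TV}\in[0,1]$ is the total variation distance. The constants $c,C>0$ may change from line to line. They may depend on the truth, the prior and the kernel, but not on the sample size or the parameter.

### 2.2 KSD-Bayes

Let $\mathbb P_n$ be the empirical distribution of independent observations $x_1,\dots,x_n\sim\mathbb P$. For a model $\mathbb P_\theta$ with density $p_\theta$, put $\mathcal S_{\mathbb P_\theta}[h]=h\cdot\nabla\log p_\theta+\nabla\cdot h$. The kernel Stein discrepancy (Chwialkowski et al., 2016; Liu et al., 2016) is
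$$\operatorname{KSD}(\mathbb P_\theta\|\mathbb Q)=\sup_h\Big|\int\mathcal S_{\mathbb P_\theta}[h]\,d\mathbb Q\Big|,$$
where $h$ ranges over the unit ball of the reproducing kernel Hilbert space (RKHS) of a matrix-valued kernel $K$. Given a prior $\Pi$ and a learning rate $\beta_n$, the KSD-Bayes posterior is
$$\Pi_n(d\theta)=Z_n^{-1}\exp\{-n\beta_n\operatorname{KSD}^2(\mathbb P_\theta\|\mathbb P_n)\}\,\Pi(d\theta).$$

### 2.3 Insensitivity to Isolated Components

The difficulty that Stein discrepancies have with separated modes was noted by Gorham et al. (2019). The closest earlier work is Wenliang and Kanagawa (2020). They showed that the Fisher divergence and Stein discrepancies tend to zero as a spurious component recedes, and warned that a fitted model could contain one. Koehler et al. (2023) related the inefficiency of score matching to isoperimetry, and Liu et al. (2023) quantified the loss of power of KSD tests as modes separate. Modified losses were proposed by Zhang et al. (2022) and, for KSD-Bayes, by Afzali et al. (2025).

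In these analyses the separation is imposed from outside. Here it is generated by the posterior, and the truth may be a single Gaussian. The consistency theorems of Matsubara et al. (2022) and Miller (2021) assume conditions that exclude this behaviour. The convergence control of Gorham and Mackey (2017) does not prevent it, because it fixes the first argument of the discrepancy and varies the second.

### 2.4 Overfitted Mixtures

For the model below, the standard posterior is consistent for all $\alpha$ and $\tau$. This follows from the theorem of Schwartz (1965), since weak and total variation convergence coincide for Gaussian location mixtures. Rousseau and Mengersen (2011) showed that the fate of a surplus component, emptied or merged with another, depends on the comparison of $\alpha$ with $d/2$. We follow them, and Watanabe (2009), in reducing posterior asymptotics to prior volumes. KSD-Bayes turns out to admit a third fate.

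## 3 Setting

**Standing Assumptions.**

1. The data have density $p=\sum_{j=1}^{k_0}w_j^*\varphi_{\mu_j^*}$, with positive weights and distinct means.
2. The model is $p_\theta=\sum_{i=1}^kw_i\varphi_{\mu_i}$, with $\theta=(w,\mu)$. Under $\Pi$, the weights $w\sim\operatorname{Dirichlet}(\alpha,\dots,\alpha)$ and the means $\mu_i\sim\mathcal N(0,\tau^2I_d)$ are independent.
3. The kernel is $K(x,x')=M(x)M(x')\kappa(x-x')I_d$, where
$$\kappa(x)=(1+x^\top\Sigma^{-1}x)^{-\gamma},\qquad M(x)=(1+|x|^2)^{-\nu/2}e^{-a|x|^2/2},$$
with $\Sigma$ positive definite, $\gamma>0$, $\nu\in\mathbb R$ and $a>-1/2$.
4. The learning rate, which may depend on the data, satisfies $\beta_n\le C$, and $N:=n\beta_n\to\infty$ in probability. We write $L=\log N$.

The default kernel of Matsubara et al. (2022) has $a=\nu=0$, and their basic robust kernel has $a=0$, $\nu=1$. Their moment assumption fails when $a<-1/2$.

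The kernel enters the results only through
$$\lambda=\min\Big\{\frac12,\frac1{1+a}\Big\},\qquad s=\frac1{a\lambda^2+(1-\lambda)^2}=\begin{cases}4/(1+a),&a\le1,\\(1+a)/a,&a\ge1.\end{cases}$$
We also put
$$g=k-k_0,\qquad d_0=k_0(d+1)-1,\qquad\bar\alpha=\min(\alpha,d/2),\qquad\zeta=\min(\bar\alpha,s/\tau^2).$$

## 4 Theoretical Assessment

Section 4.1 determines the size of the discrepancy on the whole, unbounded, parameter space. Section 4.2 gives the threshold and Section 4.3 the limit law.

### 4.1 The Size of the Discrepancy

Let $\rho(\theta)=\operatorname{KSD}(\mathbb P_\theta\|\mathbb P)$. Fix $r_0\in(0,1)$ smaller than a third of every distance between true means, and let $I_j=\{i:|\mu_i-\mu_j^*|\le r_0\}$. Components in some $I_j$ are called *inner*, and the others *outer*. Let $W$ be the total inner weight. When $W>0$, put $v_i=w_i/W$ and
$$\eta(\theta)=\sum_{j=1}^{k_0}\Big\{\Big|\sum_{i\in I_j}v_i-w_j^*\Big|+\Big|\sum_{i\in I_j}v_i(\mu_i-\mu_j^*)\Big|+\sum_{i\in I_j}v_i|\mu_i-\mu_j^*|^2\Big\}.$$
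Moment distances of this kind are familiar from likelihood theory (Chen, 1995; Manole and Ho, 2022). For outer components, define $\omega(dx)=(1+|x|)M(x)p(x)\,dx$ and
$$\psi_{v,\mu}=\log(1+v\varphi_\mu/p),\qquad A(v,\mu)=\int\psi_{v,\mu}\,d\omega,\qquad\mathcal E(\theta)=\eta(\theta)+\sum_{i\text{ outer}}A(v_i,\mu_i).$$

**Proposition 1 (Two-Sided Bound).** *For each $k\ge1$ there are $C,\epsilon_0>0$ such that:*

*(i) if $W>0$, then $\rho(\theta)\le C\mathcal E(\theta)$;*

*(ii) if $\rho(\theta)\le\epsilon_0$, then $W>0$ and $\mathcal E(\theta)\le C\rho(\theta)$.*

See Appendix B.1 for the proof. The bound allows the prior mass $\mathcal V(\epsilon)=\Pi(\rho\le\epsilon)$ to be computed.

**Lemma 1 (Prior Mass).** *Let $k\ge k_0$ and $\ell=\log(1/\epsilon)$. As $\epsilon\to0$,*
$$\mathcal V(\epsilon)=\epsilon^{d_0+g\zeta}e^{O(\sqrt\ell)},\qquad\mathcal V(2\ell\epsilon)\le\ell^C\,\mathcal V(\epsilon).$$

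This is proved in Appendix B.2. The exponent $\zeta$ selects the cheapest of three ways to hide a surplus component. Emptying it costs prior mass $\epsilon^\alpha$, merging it costs $\epsilon^{d/2}$, and moving it to distance $\sqrt{2s\ell}$ costs $\epsilon^{s/\tau^2}$.

### 4.2 The Consistency Threshold

**Theorem 1 (Threshold).** *Let $k>k_0$.*

*(i) If $\tau^2\bar\alpha<s$, then for every $b<1/2$,*
$$\Pi_n\big(d_{\rm TV}(\mathbb P_\theta,\mathbb P)\le N^{-b}\big)\to1\quad\text{in probability.}$$

*(ii) If $\tau^2\bar\alpha>s$, there is a constant $R$ for which the posterior mass of the following event tends to one in probability. After relabelling,*
$$|\mu_j-\mu_j^*|+|w_j/W-w_j^*|\le R\sqrt{L/N}\quad(j\le k_0),\qquad\big||\mu_i|-\sqrt{sL}\big|\le R\quad(i>k_0).$$

Appendix B.4 gives the proof. In case (ii) the true components and their relative weights are recovered accurately, but they are accompanied by $g$ phantom components.

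### 4.3 The Mass of the Phantom Components

On the event in Theorem 1(ii), let $\mathbf w$ consist of $W$ followed by the $g$ phantom weights, in the order of their original labels. Define it arbitrarily elsewhere.

**Theorem 2 (Limit Law).** *Let $k>k_0$ and $\tau^2\bar\alpha>s$, and put*
$$\alpha'=\alpha-\frac1{(1-\lambda)\tau^2}>0 .$$
*Then the following posterior laws converge weakly, in probability:*
$$\mathbf w\Rightarrow\operatorname{Dirichlet}(k\alpha-g\alpha',\alpha',\dots,\alpha'),\qquad d_{\rm TV}(\mathbb P_\theta,\mathbb P)\Rightarrow\operatorname{Beta}(g\alpha',\,k\alpha-g\alpha').$$
*Moreover, the posterior predictive satisfies*
$$d_{\rm TV}\Big(\int\mathbb P_\theta\,\Pi_n(d\theta),\ \mathbb P\Big)\to\frac{g\alpha'}{k\alpha}\quad\text{in probability.}$$

The proof, in Appendix B.5, uses an approximate symmetry: the loss barely changes if a phantom gains weight while moving slightly outwards. For $a\le1$ we have $\alpha'=\alpha-2/\tau^2$. With the default kernel and $\alpha\le d/2$, the limiting predictive error therefore jumps from $0$ to $g/(2k)$ as $\tau^2$ crosses $4/\alpha$.

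**Remark 1.** The theorems of this paper also hold for a data-dependent $\Sigma$, such as the sample covariance, whose eigenvalues lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. Further, Theorem 1 and the Dirichlet limit hold for the intractable model proportional to $qp_\theta$, with truth proportional to $qp$, whenever $\log q$ and its gradient are bounded and continuous. See Appendix B.7.

## 5 Implications for Default Settings

### 5.1 Choice of Kernel and Learning Rate

Neither the threshold nor the limit law depends on $\Sigma$, $\gamma$, $\nu$ or $\beta_n$. In particular, tempering does not help as long as $n\beta_n\to\infty$. For $a=0$ and $\alpha=1$, KSD-Bayes is inconsistent once $\tau>2\sqrt2$ if $d=1$, and once $\tau>2$ if $d\ge2$.

Gaussian weights do move the threshold, since $s$ decreases from $8$ to $1$ as $a$ increases from $-1/2$ to $\infty$. Stronger down-weighting of outliers thus makes more priors fail. If $\tau^2\bar\alpha\ge8$, every kernel in the family fails.

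### 5.2 Choice of Prior

By Theorem 1(i), taking $\alpha<s/\tau^2$ is safe. A remedy that needs no tuning is a prior on $k$, as in Miller and Harrison (2018). Write $Z_{n,k}$ for the normalising constant of the $k$-component posterior, with the same kernel and learning rate for every $k$.

**Theorem 3 (Prior on the Number of Components).** *For all $\alpha,\tau>0$ and $k\ge k_0$,*
$$\log Z_{n,k}=-\tfrac12\{d_0+(k-k_0)\zeta\}L+O_P(\sqrt L).$$
*If $k$ has a finitely supported prior with positive mass at $k_0$, then the posterior mass of $\{k=k_0,\ d_{\rm TV}(\mathbb P_\theta,\mathbb P)\le C\sqrt{L/N}\}$ tends to one in probability.*

The proof is given in Appendix B.6.

## 6 Conclusion

The insensitivity of KSD-Bayes to isolated mass can persist in the large-sample limit. In overfitted Gaussian mixtures it does so above an explicit prior variance, so that a vaguer prior can turn a consistent procedure into an inconsistent one. Convergence of the discrepancy gives no warning, since the proofs show that $\rho(\theta)\le\sqrt{L/N}$ with high posterior probability in both regimes.

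We have not treated the boundary case $\tau^2\bar\alpha=s$, unknown component covariances, or kernels outside the family of Section 3. The last of these includes the parameter-dependent weights of Afzali et al. (2025).

---

# Supplementary Material

Appendix A collects elementary facts. Appendix B proves the results of the main text, using two auxiliary lemmas from Appendix C. Those lemmas depend only on Appendix A.

## A Preliminaries

### A.1 The Discrepancy as a Dual Norm

Let $\mathcal H$ be the RKHS of $\kappa(x-x')I_d$, and write $\|\cdot\|$ for its norm and dual norm. Each $h\in\mathcal H$ is continuously differentiable, with $|h|+|\nabla\cdot h|\le C\|h\|$. The map $h\mapsto Mh$ is an isometry onto the RKHS of $K$.

Put $\varpi=Mp$ and $\Delta_\theta=\nabla\log(p_\theta/p)$, and define the functionals
$$\xi_n(h)=\int\mathcal S_{\mathbb P}[Mh]\,d\mathbb P_n,\qquad D_{n,\theta}(h)=\int Mh\cdot\Delta_\theta\,d\mathbb P_n,\qquad D_\theta(h)=\int Mh\cdot\Delta_\theta\,d\mathbb P .$$
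Since $\int\nabla\cdot(\varpi h)\,dx=0$, the functional $\xi_n$ is centred, and
$$\operatorname{KSD}(\mathbb P_\theta\|\mathbb P_n)=\|\xi_n+D_{n,\theta}\|,\qquad\rho(\theta)=\|D_\theta\|.$$

The function $F=\log(p/\varphi_0)$ is convex with bounded gradient. Hence $\nabla\log\varpi(x)=-(1+a)x+O(1)$, and $e^{C|x|}\in L^1(\omega)$ for every $C$. If $u$ equals $\log(p_\theta/p)$ plus any constant, integration by parts gives
$$D_\theta(h)=\int uf_h\,d\omega,\qquad f_h=-\frac{\nabla\cdot h+h\cdot\nabla\log\varpi}{1+|x|},\qquad|f_h|\le C\|h\|.\tag{1}$$

Writing $\kappa$ as a scale mixture of Gaussians shows that its spectral density is
$$\hat\kappa_\Sigma(y)=C_{d,\gamma}(\det\Sigma)^{1/2}\int_0^\infty e^{-y^\top\Sigma y/(4t)}\,t^{\gamma-1-d/2}e^{-t}\,dt\ \ge\ ce^{-|y|^2/2}.\tag{2}$$
So the functions $\mathbf e\,\varphi_z$, for unit vectors $\mathbf e$ and $z\in\mathbb R^d$, belong to $\mathcal H$ and have a common norm.

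### A.2 Log-Concavity

Let $\Lambda(t)=\log(1+e^t)$ and $G=\Lambda'/\Lambda$. The inequalities $\max\{t,\Lambda'(t)\}\le\Lambda(t)\le e^t$ show that $\log\Lambda$ is increasing and concave, and that
$$(1+e^t)^{-1}\le G(t)\le1,\qquad G(t)\le1/t\quad(t>0).\tag{3}$$
Now $\psi_{v,\mu}=\Lambda\circ J$, where $J(x)=\log v+x\cdot\mu-|\mu|^2/2-F(x)$. Thus $\log\psi_{v,\mu}(x)$ is jointly concave in $(x,\log v)$.

Write $\omega=\sum_j\omega_j$, where $\omega_j(dx)=w_j^*(1+|x|)M\varphi_{\mu_j^*}\,dx$. The function
$$\phi_j(x;v)=\psi_{v,\mu}(x)\,\varphi_{\mu_j^*}(x)\,e^{-a|x|^2/2}$$
is $(1+a)$-strongly log-concave in $x$. Let $z_j$ be its mode, so that $-(x-z_j)\cdot\nabla\log\phi_j\ge(1+a)|x-z_j|^2$.

If $X$ has density proportional to $\phi_j$, integration by parts gives $(1+a)\mathbb E|X-z_j|^{t+2}\le(d+t)\mathbb E|X-z_j|^t$ for $t\ge0$. Every moment of $|X-z_j|$ is therefore bounded uniformly in $(v,\mu)$. The remaining factor $(1+|x|)(1+|x|^2)^{-\nu/2}$ of $\omega_j$ is within a factor $C(1+|x-z_j|)^C$ of its value at $z_j$. It follows that
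$$\int|x-z_j|\,\psi_{v,\mu}\,d\omega_j\le C\int\psi_{v,\mu}\,d\omega_j\qquad\text{for all }v>0,\ \mu\in\mathbb R^d.\tag{4}$$

### A.3 Inner and Outer Parts

Suppose $W>0$. Let $p_{\rm in}$ and $p_{\rm out}$ be the sums of $v_i\varphi_{\mu_i}$ over inner and outer components. Expand each inner $\varphi_{\mu_i}$ about $\mu_j^*$ with a second-order remainder, and use $p_{\rm in}/p\ge ce^{-C|x|}$. This gives
$$|p_{\rm in}/p-1|+|\log(p_{\rm in}/p)|+|\nabla\log(p_{\rm in}/p)|\le C\eta e^{C|x|}.\tag{5}$$
We have $\log\{p_\theta/(Wp)\}=u'+u''$, where
$$u'=\log\frac{p_{\rm in}+p_{\rm out}}{p+p_{\rm out}},\qquad u''=\log(1+p_{\rm out}/p).$$
Since $|u'|\le|\log(p_{\rm in}/p)|$,
$$|u'|\le C\eta e^{C|x|},\qquad\max_{i\text{ outer}}\psi_{v_i,\mu_i}\le u''\le\sum_{i\text{ outer}}\psi_{v_i,\mu_i}.\tag{6}$$

Finally, let $r_i=w_i\varphi_{\mu_i}/p_\theta$ for an outer component $i$. Where $p_{\rm in}\ge p/2$ we have $r_i\le2\psi_{v_i,\mu_i}$. Elsewhere $r_i\le1\le4(p_{\rm in}/p-1)^2$. Hence
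$$r_i\le2\psi_{v_i,\mu_i}+C\eta^2e^{C|x|}.\tag{7}$$

## B Proofs of Theoretical Results

### B.1 Proof of Proposition 1

Part (i) follows from (1) and (6).

If (ii) fails, there is a sequence $\theta_m$ with $\rho(\theta_m)\le1/m$ and either $W=0$ or $\mathcal E(\theta_m)>m\rho(\theta_m)$. We pass to subsequences freely. In particular, the sets $I_j$ are constant, and each mean either converges or tends to infinity.

We use the following observation twice:

(∗) If $|\mu_m|\to\infty$ and the non-negative functions $c_m\varphi_{\mu_m}/p$ are bounded in $L^1$ on every ball, then they tend to zero locally uniformly.

Indeed, on the unit ball centred at $x+2\mu_m/|\mu_m|$, such a function is at least $e^{|\mu_m|-C}$ times its value at $x$.

**Step 1: $W>0$ eventually, and $\mathcal E(\theta_m)\to0$.** Let $u_m=\log(p_{\theta_m}/p)-c_m$, with $c_m$ chosen so that $\int u_m\,d\omega=0$. Put $\sigma_m=\int|u_m|\,d\omega$.

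Suppose that $\sigma_m$ is bounded away from zero. The functions $(u_m+F)/\sigma_m$ are convex and bounded in $L^1$ on every ball. They are therefore locally bounded and locally Lipschitz, uniformly in $m$, and bounded below by $-C(1+|x|)$. Write
$$u_m/\sigma_m=-\Lambda(-u_m)/\sigma_m+\Lambda(u_m)/\sigma_m .$$
Both terms converge locally uniformly along a subsequence. The first is $O(1+|x|)$ and the second is bounded in $L^1(\omega)$. By (1) and Lemma 3, $u_m/\sigma_m$ converges in $L^1(\omega)$ to a constant. This constant would have integral zero and norm one, which is impossible.

Thus $u_m\to0$ in $L^1(\omega)$, and locally uniformly by convexity. That is, $\sum_ie^{-c_m}w_i\varphi_{\mu_i}/p\to1$ locally uniformly. The terms with escaping means vanish by (∗). The other terms have bounded coefficients, and by identifiability their mixing measure converges to the true one.

It follows that $We^{-c_m}\to1$, that $\eta(\theta_m)\to0$, and that $p_{\rm out}/p\to0$ locally uniformly. Then $u'+u''\to0$ in $L^1(\omega)$, and (6) gives $\mathcal E(\theta_m)\to0$.

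**Step 2: linearisation.** Now put $\sigma_m=\mathcal E(\theta_m)$, so that $\sigma_m\to0$ and $\rho(\theta_m)/\sigma_m\to0$. By (6), $\int u''\,d\omega\le\sigma_m$. On compact sets, $u''=(1+o(1))p_{\rm out}/p$. By (∗), therefore,
$$u''/\sigma_m\to\sum_ib_i\varphi_{\mu_i^\infty}/p\quad\text{locally uniformly},$$
where $b_i\ge0$ and the $\mu_i^\infty$ are the finite limits of outer means.

By Taylor's formula, $u'(x)/\sigma_m\to T(\mu\mapsto\varphi_\mu(x))/p(x)$, where $T$ is a compactly supported distribution of the form
$$T(f)=\sum_j\Big\{c_j^0f(\mu_j^*)+c_j^1\cdot\nabla f(\mu_j^*)+\sum_{i\in I_j}c_i^{(2)}\int_0^1(1-t)\,\mathbf e_i^\top\nabla^2f(\mu_j^*+t\delta_i)\,\mathbf e_i\,dt\Big\}.$$
Here $c_i^{(2)}\ge0$, $|\mathbf e_i|=1$, $|\delta_i|\le r_0$ and $\sum_jc_j^0=0$. Moreover
$$\sum_j(|c_j^0|+|c_j^1|)+\sum_ic_i^{(2)}=\lim\eta(\theta_m)/\sigma_m .$$

By Lemma 3, the limit of $(u'+u'')/\sigma_m$ is a constant $c_*$, and $u''/\sigma_m$ converges in $L^1(\omega)$. Gaussian convolution is injective on compactly supported distributions. So, for all smooth $f$,
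$$T(f)+\sum_ib_if(\mu_i^\infty)=c_*\sum_jw_j^*f(\mu_j^*).$$
Take $f$ equal to $|\mu-\mu_j^*|^2$ near each ball $\{|\mu-\mu_j^*|\le r_0\}$ and positive elsewhere. This shows that every $c_i^{(2)}$ and $b_i$ is zero. Locally affine $f$ then give $c_j^1=0$ and $c_j^0=c_*w_j^*$, and summing over $j$ gives $c_*=0$.

Hence $\eta(\theta_m)/\sigma_m\to0$ and $\sigma_m^{-1}\int u''\,d\omega\to0$. This contradicts $\sigma_m\le\eta(\theta_m)+k\int u''\,d\omega$. ∎

### B.2 Proof of Lemma 1

Assume $g\ge1$. When $g=0$, Step 1 applies with the surplus factors omitted and gives $\mathcal V(\epsilon)\asymp\epsilon^{d_0}$.

Let $\delta(\mu)=\min_j|\mu-\mu_j^*|$. Put $B(v,\mu)=v\delta(\mu)^2$ if $\delta(\mu)\le r_0$, and $B(v,\mu)=A(v,\mu)$ otherwise. As a function of $v$, $B$ is non-decreasing, concave and zero at zero. Define a finite measure $Q$ and a function $U$ by
$$Q(dv,d\mu)=v^{\alpha-1}(1+v)^{-k\alpha/g}\,dv\ \mathcal N(0,\tau^2I_d)(d\mu),\qquad U(\epsilon)=Q(B\le\epsilon).$$
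By monotonicity in $v$, for each fixed $v_0>0$,
$$U(\epsilon)\le C\,Q(B\le\epsilon,\ v\le v_0).\tag{8}$$

**Step 1: reduction to one component.** If $\rho(\theta)\le\epsilon$ and $\epsilon$ is small, Proposition 1 shows that every $I_j$ is non-empty. Call its heaviest member the *leader*, and call the other $g$ components *surplus*. At the cost of a factor $k!$, assume that the leader of $I_j$ has label $j$.

Put $\tilde v_i=w_i/\sum_{j\le k_0}w_j$. Under the prior, $(\tilde v_j)_{j\le k_0}$ is Dirichlet. It is independent of $(\tilde v_i)_{i>k_0}$, whose density is proportional to
$$\Big(1+\sum_{i>k_0}\tilde v_i\Big)^{-k\alpha}\prod_{i>k_0}\tilde v_i^{\alpha-1}.$$
So the law of the surplus pairs $(\tilde v_i,\mu_i)$ is at most $CQ^{\otimes g}$, and it is at least $cQ^{\otimes g}$ where all $\tilde v_i\le1$.

Let $S_j$ be the sum of the surplus $\tilde v_i$ in $I_j$, and $S=\sum_jS_j$. Then $v_i=\tilde v_i/(1+S)$ and $1+S\le k$. Proposition 1 and concavity give $B(\tilde v_i,\mu_i)\le C\epsilon$ for $i>k_0$. For $j\le k_0$, Proposition 1 gives $\tilde v_j\ge w_j^*/(2k)$ and
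$$|\tilde v_j+S_j-(1+S)w_j^*|\le C\epsilon,\qquad\Big|\sum_{i\in I_j}\tilde v_i(\mu_i-\mu_j^*)\Big|\le C\epsilon.\tag{9}$$
Given the surplus pairs, these constraints confine the leaders to a set of volume $O(\epsilon^{d_0})$ on which their density is bounded. For every measurable $E$, therefore,
$$\Pi\big(\rho\le\epsilon,\ \text{some surplus pair lies in }E\big)\le C\epsilon^{d_0}\,U(C\epsilon)^{g-1}\,Q(E\cap\{B\le C\epsilon\}).\tag{10}$$

Conversely, let $v_0=\min_jw_j^*/(2k)$. Suppose that $\tilde v_i\le v_0$ and $B(\tilde v_i,\mu_i)\le\epsilon$ for all $i>k_0$. The numbers $(1+S)w_j^*-S_j$ sum to one and are at least $w_j^*/2$. So (9), read as a constraint on the first $k_0$ components, has conditional probability at least $c\epsilon^{d_0}$. It forces $|\mu_j-\mu_j^*|\le C\sqrt\epsilon$, so that indeed $j\in I_j$, and $\mathcal E(\theta)\le C\epsilon$. With (8) and (10), this gives
$$c\epsilon^{d_0}U(c\epsilon)^g\le\mathcal V(\epsilon)\le C\epsilon^{d_0}U(C\epsilon)^g.\tag{11}$$

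**Step 2: the order of $U$.** The inner contribution is
$$Q(\delta\le r_0,\ B\le\epsilon)\asymp\int_0^{r_0}\min(1,\epsilon/t^2)^\alpha\,t^{d-1}\,dt\in[c\epsilon^{\bar\alpha},\,C\ell\epsilon^{\bar\alpha}].\tag{12}$$
By Lemma 4(i), $A(v,\mu)\le\epsilon$ whenever $v\le1$ and $|\mu|\ge\sqrt{2s\ell}+C$. The outer contribution is thus at least $\epsilon^{s/\tau^2}e^{-C\sqrt\ell}$.

In the other direction, $A(v,\mu)\ge(v\wedge1)A(1,\mu)$. Hence $A(v,\mu)\le\epsilon$ implies
$$\frac{|\mu|^2}{2s}\ge\ell+\log(v\wedge1)-C\sqrt\ell.\tag{13}$$
This is trivial if $|\mu|^2\ge2s\ell$, and follows from Lemma 4(i) otherwise. The Gaussian tail bound now gives, for measurable $\mathcal I\subset(0,\infty)$,
$$Q(\delta>r_0,\ B\le\epsilon,\ v\in\mathcal I)\le e^{C\sqrt\ell}\int_{\mathcal I}\Big(1\wedge\frac\epsilon{v\wedge1}\Big)^{s/\tau^2}\frac{v^{\alpha-1}\,dv}{(1+v)^{k\alpha/g}}.\tag{14}$$
For $\mathcal I=(0,\infty)$ the integral is at most $C\ell\epsilon^{\min(\alpha,s/\tau^2)}$. Hence $U(\epsilon)=\epsilon^\zeta e^{O(\sqrt\ell)}$, and (11) proves the first claim.

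**Step 3: doubling.** By (8),
$$U(\ell^2\epsilon)\le C\,Q(B\le\ell^2\epsilon,\ v\le1,\ |\mu|\le\ell)+Ce^{-c\ell^2}.$$
For a large constant $C_1$, the map $v\mapsto\ell^{-C_1}v$ sends the displayed set into $\{B\le\epsilon\}$. This follows from linearity for inner $\mu$ and from Lemma 4(ii) for outer $\mu$. The map multiplies $Q$-measure by at least $\ell^{-C_1\alpha}$, and $e^{-c\ell^2}$ is negligible by Step 2. Thus $U(\ell^2\epsilon)\le\ell^CU(\epsilon)$, and (11) proves the second claim. ∎

### B.3 Removing the Sampling Error

Define $H(\theta)=N\|\xi_n+D_\theta\|^2$ and $\tilde\Pi_n(d\theta)=\tilde Z_n^{-1}e^{-H(\theta)}\Pi(d\theta)$.

**Lemma 2.** *Let $k\ge k_0$. With probability tending to one,*
$$N\|\xi_n\|^2\le\log L,\qquad\int e^{N\rho^2/4}\,d\tilde\Pi_n\le L^C,\qquad\big|\log\tilde Z_n+\tfrac12(d_0+g\zeta)L\big|\le C\sqrt L.\tag{15}$$
*Moreover, $Z_n/\tilde Z_n\to1$ and $d_{\rm TV}(\Pi_n,\tilde\Pi_n)\to0$ in probability.*

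*Proof.* Since $a>-1/2$, we have $n\,\mathbb E\|\xi_n\|^2\le C\int M^2(1+|x|)^2\,d\mathbb P<\infty$. This gives the first bound, and on that event
$$N\rho^2/2-\log L\le H\le2N\rho^2+2\log L .$$
Consequently
$$cL^{-2}\,\mathcal V(N^{-1/2})\le\tilde Z_n\le\int e^{N\rho^2/4-H}\,d\Pi\le L\big\{\mathcal V(LN^{-1/2})+e^{-L^2/4}\big\}.$$
Lemma 1 now yields the other two bounds.

Put $R_\theta=1+\max_i|\mu_i|$, so that $|\Delta_\theta|\le CR_\theta$. We claim that
$$\int M|\Delta_\theta|\,d\mathbb P\le CR_\theta\,\rho(\theta).$$
This is immediate if $\rho>\epsilon_0$. Otherwise $|\Delta_\theta|\le|\nabla\log(p_{\rm in}/p)|+CR_\theta\sum_{i\text{ outer}}r_i$, and the claim follows from (5), (7) and Proposition 1.

Choose $b$ with $\max(0,-a)<b<1/2$. Then $\int M^{1/b}\,d\mathbb P<\infty$, so the event $\Omega_n=\{\max_iM(x_i)\le n^b\}$ has probability tending to one. On $\Omega_n$, $D_{n,\theta}$ is the average of the independent functionals
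$$Y_i(h)=(Mh\cdot\Delta_\theta)(x_i)\,\mathbf 1\{M(x_i)\le n^b\}.$$
These satisfy
$$\|Y_i\|\le CR_\theta n^b,\qquad\mathbb E\|Y_i\|^2\le CR_\theta^2n^b\rho(\theta),\qquad\|\mathbb EY_i-D_\theta\|\le CR_\theta n^{b-1}.$$

We use Bernstein's inequality in a separable Hilbert space (Pinelis, 1994). For i.i.d. $Y_i$ with $\|Y_i\|\le B_0$ and $\mathbb E\|Y_i\|^2\le\sigma^2$, it states that the average is within $\sigma\sqrt{2t/n}+2B_0t/n$ of its mean with probability at least $1-2e^{-t}$. For a large constant $C_0$, the ratio
$$T_n(\theta)=\frac{\|D_{n,\theta}-D_\theta\|}{C_0R_\theta\{\sqrt{n^{b-1}\rho(\theta)}+n^{b-1}\}}$$
therefore satisfies $\Pr(\Omega_n,\,T_n(\theta)>t)\le2e^{-t}$ for all $t\ge1$ and all $\theta$.

By Fubini's theorem, $\int e^{T_n/2}\,d\Pi=O_P(1)$. With probability tending to one, the set $\{T_n>L^2\}\cup\{R_\theta>L\}$ thus has prior mass at most $e^{-cL^2}$. Outside this set, since $N\le Cn$ and $b<1/2$,
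$$\|D_{n,\theta}-D_\theta\|\le N^{-c}\{\rho(\theta)+N^{-1/2}\}.\tag{16}$$

Where (16) holds and $\rho\le LN^{-1/2}$, the exponents $H$ and $N\|\xi_n+D_{n,\theta}\|^2$ differ by $O(L^2N^{-c})$. Where (16) holds and $\rho>LN^{-1/2}$, both exceed $L^2/4$. Both are non-negative everywhere. The two unnormalised posterior densities therefore differ in $L^1(\Pi)$ by at most $o(\tilde Z_n)+e^{-cL^2}$. Since $\tilde Z_n\ge N^{-C}$, the result follows. ∎

In the next two subsections we work with $\tilde\Pi_n$, along any sequence of datasets for which $N\to\infty$ and (15) holds. The arguments are then deterministic, and Lemma 2 converts their conclusions into convergence in probability for $\Pi_n$.

### B.4 Proof of Theorem 1

By (15), $\tilde\Pi_n(\rho>\sqrt{L/N})\le N^{-1/5}$ for large $N$. Put $\epsilon=C\sqrt{L/N}$, with $C$ as in (10), so that $\ell=L/2+O(\log L)$. Since $e^{-H}\le1$, the bounds (10) and (15) give
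$$\tilde\Pi_n\big(\rho\le\sqrt{L/N},\ \text{some surplus pair lies in }E\big)\le e^{C\sqrt\ell}\,\epsilon^{-\zeta}\,Q(E\cap\{B\le\epsilon\}).\tag{17}$$

**Part (i).** Here $\zeta=\bar\alpha<s/\tau^2$. Fix $b'\in(0,1)$ with $b'>2b$, and take $E=\{\delta>r_0,\ v\ge\epsilon^{b'}\}$. On $E$,
$$\Big(\frac\epsilon{v\wedge1}\Big)^{s/\tau^2}\le\epsilon^{(1-b')(s/\tau^2-\zeta)}\Big(\frac\epsilon{v\wedge1}\Big)^\zeta .$$
As $\zeta\le\alpha$, (14) gives $Q(E\cap\{B\le\epsilon\})\le\epsilon^{\zeta+c}$. By (17), with posterior probability tending to one, every outer weight satisfies $w_i\le\tilde v_i\le\epsilon^{b'}$. Then, by (5) and Proposition 1,
$$\|p_\theta-p\|_{L^1}\le C\eta+2(1-W)\le C\epsilon^{b'}\le N^{-b}.$$

**Part (ii).** Here $\zeta=s/\tau^2<\bar\alpha$. For a constant $R_1$, take
$$E=\{\delta\le r_0\}\ \cup\ \{\delta>r_0,\ |\log v|>R_1\sqrt\ell\}\ \cup\ \{|\mu|>\sqrt{2s\ell}+R_1\}.$$
Within $\{B\le\epsilon\}$, the first set has $Q$-measure at most $C\ell\epsilon^{\bar\alpha}$, by (12). The second has measure at most $\epsilon^\zeta e^{(C-cR_1)\sqrt\ell}$, by (14), because $\zeta<\alpha<k\alpha/g$. The third obeys the same bound by the Gaussian tail estimate. The constants do not depend on $R_1$, so (17) is at most $e^{-2\sqrt L}$ if $R_1$ is large.

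Outside $E$, (13) gives $|\mu|\ge\sqrt{2s\ell}-C(1+R_1)$. Also, $\tilde v_i=v_i$ when every surplus component is outer. Let $\mathcal G_n$ be the event that $\rho\le\sqrt{L/N}$ and all $g$ surplus components satisfy
$$\big||\mu_i|-\sqrt{sL}\big|\le R,\qquad|\log v_i|\le R\sqrt L .$$
We have shown that, for a suitable $R$ and large $N$,
$$\tilde\Pi_n(\mathcal G_n^c)\le e^{-\sqrt L}.\tag{18}$$
On $\mathcal G_n$ each $I_j$ is a singleton. The bound $\eta\le C\sqrt{L/N}$ then gives the assertion about the first $k_0$ components. ∎

### B.5 Proof of Theorem 2

Since $s\ge1/(1-\lambda)$ and $\alpha>s/\tau^2$, we have $\alpha'>0$.

Draw $\theta\sim\tilde\Pi_n$ and an independent $Y\sim\operatorname{Gamma}(k\alpha,1)$, and set $y_i=Yw_i$. Write $\tilde{\mathbb E}$ for the resulting expectation. The pair $(y,\mu)$ has density proportional to
$$e^{-H}\prod_{i=1}^ky_i^{\alpha-1}e^{-y_i}e^{-|\mu_i|^2/(2\tau^2)}.\tag{19}$$
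Fix $R_0\ge1+\max_j|\mu_j^*|$, so that a component with $|\mu_i|\ge R_0$ is outer.

**Step 1: an approximate symmetry.** On $\{|\mu_i|\ge R_0\}$, consider the vector field
$$\mathcal D_i=y_i\,\partial_{y_i}+\frac{\mu_i\cdot\nabla_{\mu_i}}{(1-\lambda)|\mu_i|^2}.$$
In (1) we may take $u=\log(\sum_ly_l\varphi_{\mu_l}/p)$. This is continuously differentiable in $(y,\mu)$ as an element of $L^1(\omega)$, and
$$\mathcal D_iu(x)=r_i(x)\,\frac{(x-\lambda\mu_i)\cdot\mu_i}{(1-\lambda)|\mu_i|^2}.$$
Hence
$$\|\mathcal D_iD_\theta\|\le\frac C{|\mu_i|}\int r_i\,|x-\lambda\mu_i|\,d\omega\le C .$$
If $\rho\le\epsilon_0$, then (7) improves this to
$$\|\mathcal D_iD_\theta\|\le\frac C{|\mu_i|}\int|x-\lambda\mu_i|\,\psi_{v_i,\mu_i}\,d\omega+C\eta^2 .$$
By Lemma 4(iii) and Proposition 1, $\|\mathcal D_iD_\theta\|\le C\rho$ in all cases, and $\|\mathcal D_iD_\theta\|\le C\rho/\sqrt L$ on $\mathcal G_n$. Therefore
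$$|\mathcal D_iH|\le2N(\|\xi_n\|+\rho)\|\mathcal D_iD_\theta\|\le C(\log L+N\rho^2)\big(L^{-1/2}+\mathbf 1_{\mathcal G_n^c}\big).$$
The exponential moment in (15) implies $\tilde{\mathbb E}(N\rho^2)^2\le C(\log L)^2$. By the Cauchy–Schwarz inequality and (18),
$$\tilde{\mathbb E}\big[|\mathcal D_iH|\,\mathbf 1\{|\mu_i|\ge R_0\}\big]\le CL^{-1/2}\log L\to0.\tag{20}$$

**Step 2: integration by parts.** Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $0$ for $|\mu|\le R_0$ and to $1$ for $|\mu|\ge R_0+1$. Put $y_0=\sum_{j\le k_0}y_j$. For $t_0,t_{k_0+1},\dots,t_k\ge0$, define
$$\Xi=\prod_{j\le k_0}\{1-\chi(\mu_j)\}\prod_{i>k_0}\chi(\mu_i),\qquad f=\exp\Big(-t_0y_0-\sum_{i>k_0}t_iy_i\Big).$$
For $i>k_0$, multiply the field $\mathcal D_i$ by $f\Xi$ and by the density (19), and integrate its divergence. There are no boundary terms, because $e^{-H}\le1$, $y_i^\alpha e^{-y_i}$ vanishes at $0$ and $\infty$, and the prior on $\mu_i$ is Gaussian. We obtain
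$$0=\tilde{\mathbb E}\Big[f\,\mathcal D_i\Xi+f\,\Xi\Big\{\alpha'-(1+t_i)y_i+\frac{d-2}{(1-\lambda)|\mu_i|^2}-\mathcal D_iH\Big\}\Big].$$

The function $\mathcal D_i\Xi$ is bounded and vanishes on $\mathcal G_n$. On $\mathcal G_n$, the function $\Xi$ is the indicator that the phantoms carry the last $g$ labels. Using (18) and (20),
$$\tilde{\mathbb E}\big[f\,\Xi\,\{\alpha'-(1+t_i)y_i\}\big]\to0.\tag{21}$$
This is an asymptotic form of the Stein identity for the Gamma distribution (Luk, 1994).

**Step 3: identification of the limit.** Since $\tilde\Pi_n$ is exchangeable in the labels, $\binom kg\tilde{\mathbb E}[f\Xi]$ equals the Laplace transform of $Y\mathbf w$ up to $o(1)$. The same is true of their first derivatives in the $t_i$. The coordinates of $Y\mathbf w$ sum to $Y$, so they are tight and uniformly integrable.

By (21), the Laplace transform $\Phi$ of any subsequential limit satisfies $(1+t_i)\partial_{t_i}\Phi=-\alpha'\Phi$ for $i>k_0$. Hence
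$$\Phi=\Phi_0(t_0)\prod_{i>k_0}(1+t_i)^{-\alpha'}.$$
Setting all arguments equal to $t$ must give $(1+t)^{-k\alpha}$, so $\Phi_0(t)=(1+t)^{-(k\alpha-g\alpha')}$. The limit thus has independent Gamma coordinates. Dividing by their sum gives the Dirichlet law.

On $\mathcal G_n$, $p_\theta$ is within $o(1)$ in $L^1$ of $Wp$ plus a measure of mass $1-W$ carried by $\{|x|\ge\sqrt{sL}/2\}$. That set has $\mathbb P$-probability $o(1)$. So $d_{\rm TV}(\mathbb P_\theta,\mathbb P)=1-W+o(1)$ there, and the predictive error is $\tilde{\mathbb E}[1-W]+o(1)$. The remaining claims follow. ∎

### B.6 Proof of Theorem 3

The expansion of $\log Z_{n,k}$ follows from Lemma 2. Since $\zeta>0$, it gives $Z_{n,k}/Z_{n,k_0}\to0$ in probability for $k>k_0$.

If $k<k_0$, some $I_j$ is empty, so Proposition 1(ii) gives $\inf_\theta\rho(\theta)>0$. The derivation of (16) applies to every $k$. It shows that $Z_{n,k}\le e^{-cL^2}$ with probability tending to one. The posterior of $k$ therefore concentrates at $k_0$.

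Given $k=k_0$, Lemma 2 shows that $\rho\le\sqrt{L/N}$ with posterior probability tending to one. Every $I_j$ is then a singleton, so $p_\theta=p_{\rm in}$. The rate follows from (5) and Proposition 1. ∎

### B.7 Verification of Remark 1

The functionals $\xi_n$, $D_{n,\theta}$, $D_\theta$ and $\mathcal D_iD_\theta$ are given by vector-valued distributions that do not depend on $\Sigma$. Their squared norms are integrals of squared Fourier transforms against $\hat\kappa_\Sigma$. If $\sigma_-I_d\preceq\Sigma\preceq\sigma_+I_d$, then (2) gives
$$c\|\cdot\|_{\sigma_+I_d}\le\|\cdot\|_\Sigma\le C\|\cdot\|_{\sigma_-I_d}.$$
Proposition 1 for the two extreme kernels makes all the deterministic bounds uniform in $\Sigma$. In Lemma 2, use $\sigma_-I_d$ for the norm of $\xi_n$ and the numerator of $T_n$, and use $\sigma_+I_d$ for $\rho$ in the denominator. The stochastic bounds then hold for all such $\Sigma$ simultaneously.

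Multiplying the model and the truth by $q$ leaves $\Delta_\theta$ unchanged and replaces $\varpi$ by a multiple of $q\varpi$. We still have $\nabla\log\varpi=-(1+a)x+O(1)$. The measures $\mathbb P$ and $\omega_j$, and the function $A$, change by factors bounded above and below. So (1), (4), Lemmas 3 and 4, and the arguments that use them are unaffected.

## C Auxiliary Theoretical Results

The first lemma is a concentration-compactness argument in the spirit of Lions (1984). Mass that escapes to infinity cannot spread out, by log-concavity, and cannot cancel, by positivity.

**Lemma 3 (No Undetected Escape).** *Let $u_m=u_m'+u_m''$, where $|u_m'|\le Ce^{C|x|}$ and $u_m'\to u_\infty'$ pointwise. Let*
$$u_m''=c_m\log\Big(1+\sum_{i=1}^kv_{m,i}\varphi_{\mu_{m,i}}/p\Big),\qquad c_m>0,\quad v_{m,i}\ge0,$$
*be bounded in $L^1(\omega)$ and converge locally uniformly to $u_\infty''$. Suppose that*
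$$\sup_{\|h\|\le1}\Big|\int u_mf_h\,d\omega\Big|\to0 .$$
*Then $u_\infty'+u_\infty''$ is almost everywhere constant, and both $u_m'$ and $u_m''$ converge in $L^1(\omega)$.*

*Proof.* The sequence $u_m'$ converges in $L^1(\omega)$ by dominated convergence. By Fatou's lemma, $u=u_\infty'+u_\infty''$ lies in $L^1(\omega)$.

For $h=\mathbf e\,\varphi_z$, the function $f_h$ vanishes at infinity, so passing to the limit gives $\int uf_h\,d\omega=0$. This says that the tempered distribution $\varpi\nabla u=\nabla(\varpi u)-u\nabla\varpi$ has zero convolution with $\varphi_0$. It is therefore zero, and $u$ is constant.

Suppose that $u_m''$ does not converge in $L^1(\omega)$. Along a subsequence there are radii $R_m\to\infty$ with $\int_{|x|>R_m}u_m''\,d\omega\ge c$. Put $\psi_{m,i}=\psi_{v_{m,i},\mu_{m,i}}$, so that
$$c_m\max_i\psi_{m,i}\le u_m''\le c_m\sum_i\psi_{m,i}.$$
For some $i$ and $j$, the measure $c_m\psi_{m,i}\,\omega_j$ then has bounded total mass, and mass at least $c$ in $\{|x|>R_m\}$. By (4), its centre $z_m$ tends to infinity, and half of its mass lies within a fixed distance of $z_m$. Hence $\int u_m''\varphi_{z_m}\,d\omega\ge c$.

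Take $h_m=\mathbf e_m\varphi_{z_m}$ with $\mathbf e_m=z_m/|z_m|$. Then
$$f_{h_m}(x)=\varphi_{z_m}(x)\,\frac{\mathbf e_m\cdot(x-z_m)+(1+a)\,\mathbf e_m\cdot x+O(1)}{1+|x|}=(1+a)\varphi_{z_m}(x)+O(|z_m|^{-1}),$$
uniformly in $x$. Also $\int|u_m'|\varphi_{z_m}\,d\omega\to0$. So $\liminf_m\int u_mf_{h_m}\,d\omega>0$. The $h_m$ have a common norm, so this is a contradiction. ∎

**Lemma 4 (One Distant Component).**

*(i) $\log A(1,\mu)=-|\mu|^2/(2s)+O(1+|\mu|)$.*

*(ii) For $v,t\in(0,1]$, we have $A(tv,\mu)\le C(1+|\mu|)^C\,t^c\,A(v,\mu)$.*

*(iii) For $|\mu|\ge1$ and $v>0$, we have $\int|x-\lambda\mu|\,\psi_{v,\mu}\,d\omega\le C|\mu|\,A(v,\mu)$. If also $|\log v|\le R|\mu|$, the factor $C|\mu|$ may be replaced by a constant depending on $R$.*

*Proof.* Fix $j$ and use the notation of Appendix A.2. Write $z=z_j$ and $G_0=G(J(z))\in(0,1]$. The equation for the mode is $(1+a)z=\mu_j^*+G_0\{\mu-\nabla F(z)\}$. Hence
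$$z=\frac{G_0}{1+a}\,\mu+O(1),\qquad J(z)=\log v+\Big(\frac{G_0}{1+a}-\frac12\Big)|\mu|^2+O(1+|\mu|).\tag{22}$$
On the unit ball about $z$ we have $|\nabla\log\phi_j|\le C(1+|\mu|)$. Together with strong log-concavity, this gives
$$c(1+|\mu|)^{-C}\phi_j(z;v)\le\int\psi_{v,\mu}\,d\omega_j\le C(1+|\mu|)^C\phi_j(z;v).\tag{23}$$

Let $G_*=(1+a)\lambda=\min\{(1+a)/2,1\}$. Let $|\mu|\ge1$, and let $C_1\ge1$ be large in terms of $R$. We compare $G_0$ with $G_*$.

- Suppose $\log v\le R|\mu|$. If $G_0<G_*-C_1/|\mu|$, then (22) gives $J(z)\le-|\mu|$. By (3), $G_0\ge1-1/|\mu|$, a contradiction. So $G_0\ge G_*-C_1/|\mu|$.
- Suppose $\log v\ge-R|\mu|$. If $G_0>G_*+C_1/|\mu|$, then $G_*=(1+a)/2$, and (22) gives $J(z)\ge|\mu|$. By (3), $G_0\le1/|\mu|$, a contradiction. So $G_0\le G_*+C_1/|\mu|$.

Thus $z=\lambda\mu+O(1)$ when $|\log v|\le R|\mu|$, while $|z|\le C|\mu|$ always. Part (iii) follows from (4) on summing over $j$.

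For part (i) it suffices to take $|\mu|\ge1$. With $v=1$ we have $J(z)=(\lambda-\tfrac12)|\mu|^2+O(|\mu|)$. Since $\lambda\le1/2$, the same expansion holds for $\log\Lambda(J(z))$. Therefore
$$\log\phi_j(z;1)=-\tfrac12\{(1+a)\lambda^2+1-2\lambda\}|\mu|^2+O(|\mu|)=-\frac{|\mu|^2}{2s}+O(|\mu|),$$
and (23) gives the claim.

For part (ii), note that $G_0\ge c$ whenever $v\le1$. For large $|\mu|$ this is the first comparison above, and for bounded $\mu$ it follows from $J(z)\le C$ and (3). The function $\log\phi_j(x;v)+(1+a)|x|^2/2$ is jointly concave in $(x,\log v)$. Its tangent plane at $(z,\log v)$ gives
$$\phi_j(x;tv)\le t^{G_0}\,\phi_j(z;v)\,e^{-(1+a)|x-z|^2/2}.$$
Integrate against the polynomial factor in $\omega_j$, apply the lower bound in (23), and sum over $j$. ∎
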